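# PRECONDITIONING THE LANCZOS ALGORITHM FOR INTERIOR EIGENVALUES OF SYMMETRIC M-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A positive definite preconditioner is constructed for the indefinite matrix $A-zI$, where $A$ is a symmetric M-matrix of order $n$ with $m$ nonzeros and any sparsity pattern. Let $K$ be one more than the number of eigenvalues below a constant times $z\log^3 n$. If $z$ is at relative distance $\gamma$ from the spectrum, a system in $A-zI$ is solved in $m+\sqrt{mK}/\gamma$ operations, up to logarithmic factors. At the same cost, an interior form of the preconditioned Lanczos algorithm finds an eigenpair with relative gap $\gamma$, without deflation, from an estimate accurate to a fixed fraction of the gap. The cost is nearly linear whenever $K\le\gamma^2m$. A weaker bound holds for a class of finite element matrices. The methods are randomized, and exact arithmetic and polynomially bounded condition numbers are assumed.

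**Key words.** interior eigenvalues, Lanczos, preconditioning, indefinite systems, M-matrices, random spanning trees

**AMS subject classifications.** 65F15, 65F08, 68W20

## 1. Introduction.

We study the cost of computing one eigenpair from inside the spectrum of a large sparse symmetric matrix $A$, and the related cost of solving $(A-zI)x=b$. The matrix is too large to factor, and the eigenvectors below the one of interest are not wanted. For symmetric M-matrices, a preconditioner is given that treats all of those eigenvectors without computing any of them. No mesh or hierarchy of grids is needed.

The rest of this section reviews earlier work and states the results. Section 2 describes the method. Section 3 constructs the preconditioner and proves the convergence and cost bounds. Section 4 shows how to find a starting shift and gives examples.

The preconditioned Lanczos (PL) algorithm of Morgan and Scott [14] applies the Lanczos iteration to $L^{-1}(A-\rho I)L^{-T}$, where $LL^T$ is a positive definite approximation to $A-\rho I$. An outer loop updates $\rho$. The method is meant for a very few extreme eigenvalues, and its authors close by asking whether an interior version could avoid deflation. The obstacle is the preconditioner. For an interior shift, the natural positive definite choice is $|A-\rho I|$, which depends on every eigenvector below $\rho$.

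Vecharynski and Knyazev developed this absolute value preconditioning for linear equations [19] and for interior eigenvalues [20], with a multigrid construction for the shifted Laplacian. It has also been combined with deflation of the negative eigenvectors [13]. Vecharynski and Yang [21] estimate eigenvalue counts from the inertia of a preconditioned matrix. For elliptic problems on regular meshes with bounded contrast, accurate coarse spaces can be computed locally [12]. That construction depends on the geometry.

For definite problems, geometry is known to be unnecessary. Spielman and Teng [17] solve every symmetric diagonally dominant system in nearly linear time, and this extends to symmetric M-matrices [1]. Now suppose that $A$ has $m$ nonzeros and that $z>0$ is at distance $\gamma z$ from its spectrum. With $A+zI$ as preconditioner, MINRES [15] needs on the order of $1/\gamma$ steps. Alternatively, about one solve can be spent on each eigenvalue below $2z$. Near the $k$th eigenvalue of a regularly spaced spectrum, both approaches cost about $mk$. We know of no earlier bound that improves on this for M-matrices with $m=O(n)$, arbitrary sparsity pattern, and $k$ a small power of $n$.

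We prove the bound

$$\tilde O\bigl(m+\sqrt{mK}/\gamma\bigr).$$

Here $K$ is one more than the number of eigenvalues below a constant times $z\log^3n$, and $\tilde O$ hides powers of $\log(n/\epsilon)$, where $\epsilon$ is the accuracy. The bound applies to linear equations (Theorem 2). It also applies to an eigenpair with relative gap $\gamma$, given an estimate within a fixed fraction of the gap (Theorem 3). These results hold with high probability, in exact arithmetic, for polynomially bounded data.

Since $K\le n+1$, the bound never exceeds $\tilde O(m/\gamma)$. If $K=\tilde O(k)$ and $\gamma$ is of order $1/k$, it replaces $mk$ by $m+\sqrt{mk^3}$. The $k$th eigenpair then takes nearly linear time for all $k$ up to $m^{1/3}$. When no estimate is available, the same is true up to $m^{1/4}$ (Theorem 4).

The proof combines three steps. First, random spanning forests give a sparse nonnegative matrix $U$ with about $K$ columns such that $A+UU^T-zI$ is safely positive definite. With this preconditioner, the PL matrix differs from the identity in about $K$ dimensions. Second, that small part is expressed through Schur complements of definite M-matrices. A theorem of Li and Schild [10] approximates such Schur complements at a cost that does not grow with the accuracy. Third, a sequence of these approximations is used to invert the absolute value of the small part, with no dense matrices.

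## 2. The Interior Preconditioned Lanczos (IPL) Algorithm.

A symmetric M-matrix is a positive definite matrix with nonpositive off-diagonal entries. We treat a somewhat larger class. The following assumptions are in force throughout.

**(A)** The positive definite matrix $A$, of order $n\ge3$, is given as $A=A_+-A_-$. The matrices $A_\pm$ are positive semidefinite with nonpositive off-diagonal entries, and they have $m$ nonzeros in all. For a known constant $\kappa$,
$$M\equiv A_++A_-\preceq\kappa A.$$

**(B)** The eigenvalues $\lambda_1\le\dots\le\lambda_n$ of $A$, the shift $z$, and the parameters $\gamma,\eta\le 1/2$ used below lie in $[n^{-c_0},n^{c_0}]$ for a known constant $c_0$.

For an M-matrix, take $A_-=0$ and $\kappa=1$, and set $q=2$. Otherwise set $q=2+5\kappa$. Let $N(t)$ be the number of eigenvalues of $A$ not exceeding $t$, and define

$$\ell=\lceil\log_2n\rceil,\qquad \mu=\ell^2z,\qquad K=1+N(24\kappa\ell^3z).$$

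Costs count exact real operations and random draws. They may depend on $\kappa$ and $c_0$. The conclusions of the lemmas and theorems hold with probability at least $1-1/n$. For positive definite matrices, $X\asymp Y$ means $cY\preceq X\preceq CY$ with absolute constants $c,C>0$. For real numbers, $x\asymp y$ means $x=\theta y$ with $\theta\in[c,C]$.

Lemma 1 will give a sparse nonnegative $n\times s$ matrix $U$, with $s=\tilde O(K)$, such that

$$P\equiv A+UU^T\succeq2\mu I,\qquad \|U\|^2\le16\mu. \tag{1}$$

Let $P_z=P-zI$. Then $P_z\succeq P/2$. Combining $P\succeq A$ with (1) gives $P\succeq\frac23(A+\mu I)$. Hence

$$P_z\succeq\mu I,\qquad \tfrac13(A+\mu I)\preceq P_z\preceq16(A+\mu I). \tag{2}$$

So systems in $P_z$ are easy to solve. The PL matrix for this preconditioner is

$$W(\rho)=P_z^{-1/2}(A-\rho I)P_z^{-1/2}.$$

With $V=P_z^{-1/2}U$, we have $W(z)=I-VV^T$, and $-I\preceq W(z)\preceq I$ by (2). Apart from eigenvalues equal to one, $W(z)$ has the same eigenvalues as the $s\times s$ matrix

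$$H=I-V^TV=I-U^TP_z^{-1}U.$$

Thus $H$ contains all of the indefiniteness. This reduction is the classical one of Weinstein–Aronszajn and Birman–Schwinger.

Forming $H$ would take $s$ solves, which is the expense to be avoided. Instead, for a resolution $\eta$ and $\delta=\eta/\ell^2$, Lemma 4 gives a cheap operator $\Xi\asymp(|H|+\delta I)^{-1}$. The inverse of our preconditioner is

$$T=P_z^{-1}+P_z^{-1}U\,\Xi\,U^TP_z^{-1}. \tag{3}$$

We write $\Omega(\rho)=T^{1/2}(A-\rho I)T^{1/2}$.

**THE IPL ALGORITHM.** Given a shift $z$, a relative gap $\gamma$, and a tolerance $\epsilon$, construct $U$, set
$$\eta=\min\bigl\{\tfrac12,\ \max\{\gamma,(s/m)^{1/q}\}\bigr\}, \tag{4}$$
and construct $T$. Let $\rho_0=z$, and let $t$ be a sufficiently large constant times $(\eta/\gamma)\log(n/\epsilon)$. FOR $j=0,1,2,\dots$, DO 1 to 4

1. Run $t$ Lanczos steps with $\Omega(\rho_j)$ and starting vector $T^{1/2}\xi$, where $\xi$ is a new standard Gaussian vector.
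2. Find a unit vector $y_j$ in the Krylov subspace for which $\|\Omega(\rho_j)y_j\|$ is within $\epsilon\gamma/\eta$ of its minimum.
3. Let $x_{j+1}=T^{1/2}y_j$.
4. Let $\rho_{j+1}$ be the Rayleigh quotient of $x_{j+1}$ with respect to $A$.

The square root is never needed. A Lanczos vector $T^{1/2}r$ is stored as $r$, and only products with $A$ and $T$ occur. The vector in step 2 is a refined vector [8] for the target zero. It is obtained from the tridiagonal Lanczos matrix by bisection and inverse iteration in $\tilde O(t)$ operations, followed by one linear combination of the Lanczos vectors.

## 3. Convergence and cost of IPL.

We use five known results. A *grounded Laplacian* is the Laplacian of a connected weighted graph with the row and column of one vertex, the ground, removed.

**(F1)** [9], [17]. Let $L$ be the Laplacian of a connected graph with $m'$ edges. A symmetric operator $Z$ with $(1-\tau)L^+\preceq Z\preceq(1+\tau)L^+$ can be set up and applied in $\tilde O(m')\log(2/\tau)$ operations. The same holds for the inverse of a grounded Laplacian.

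**(F2)** [2, Thm. 2]. A spanning tree with probability proportional to the product of its edge weights can be sampled, to within total variation distance $\tau$, in $O(m'\log m'\log(m'/\tau))$ operations. We treat the samples as exact and add $\tau$ to the failure probability.

**(F3)** [10, Thm. 1.3]. Let a connected graph with $m'$ edges, polynomially bounded weights, and Laplacian $L$ be given, together with $s'$ of its vertices. One can construct a graph with $\tilde O(s'/\tau^2)$ edges and Laplacian $\hat L$, and a map from the old vertices to the new ones with matrix $E$, such that
$$(1-\tau)x^TL^+x\le(Ex)^T\hat L^+(Ex)\le(1+\tau)x^TL^+x$$
for all $x$ that have sum zero and are supported on the given vertices. With (F2) as the tree sampler, the cost is $\tilde O(m')$, independent of $\tau$.

**(F4)** Matrix Bernstein inequality [18]. Let $X_i$ be independent matrices with mean zero, dimensions at most $n$, and norms at most $a$. If $\sum\mathbb EX_iX_i^T$ and $\sum\mathbb EX_i^TX_i$ have norms at most $v$, then $\|\sum X_i\|=O(\sqrt{v\ell}+a\ell)$ with high probability.

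**(F5)** Ostrowski's theorem [7]. Let $X$ be symmetric and $0\prec cB\preceq B'\preceq CB$. The $i$th eigenvalue of $B'^{-1}X$ equals that of $B^{-1}X$ times a factor in $[1/C,1/c]$.

Result (F1) extends to any symmetric M-matrix $X$ with $\|X\|$ and $\|X^{-1}\|$ polynomially bounded [1]. We recall the argument because we need the scaling that it produces. Suppose that all entries of $Xd$ lie in $[1/2,3/2]$. Since $X^{-1}$ is entrywise nonnegative, $d$ is positive, and its entries are polynomially bounded above and below. With $D=\operatorname{diag}(d)$, the matrix $DXD$ is a grounded Laplacian, so (F1) applies. To find $d$, start with $\sigma$ so large that $X+\sigma I$ is diagonally dominant. A solver for $X+\sigma I$ preconditions $X+\frac12\sigma I$ with bounded condition number, and so yields a scaling vector for it. After $O(\ell)$ halvings, the same step can be applied to $X$.

We also need an elementary inequality. If $X$ and $Y$ are symmetric and $\|X-Y\|\le\delta$, then $\|Xx\|^2\le2\|Yx\|^2+2\delta^2\|x\|^2$. Since the matrix square root is monotone,

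$$X^2+\delta^2I\preceq3(Y^2+\delta^2I),\qquad |X|+\delta I\asymp|Y|+\delta I. \tag{5}$$

First we construct $U$. The use of random forests to estimate a resolvent comes from [3] and [16]. Products of forests are used in [5] to estimate spectral densities.

**LEMMA 1.** *In $\tilde O(m)$ operations one can construct a nonnegative $n\times s$ matrix $S$ with $\tilde O(n)$ nonzeros, where $1\le s\le n$ and $s=O(\ell^2K)$, such that*
$$\|S\|\le2,\qquad A/(4\mu)+SS^T\succeq\tfrac12I.$$
*Thus $U=2\sqrt\mu\,S$ satisfies* (1).

*Proof.* Let $\sigma=8\kappa\ell\mu$ and $R=\sigma(M+\sigma I)^{-1}$. Let $d$ be a scaling vector for $M$. Take the graph of the grounded Laplacian $DMD$, and join each vertex $i$ to the ground by an additional *root edge* of weight $\sigma d_i^2$.

Draw a random spanning tree and remove the ground. Each component was attached to the ground by exactly one edge. Keep the components that were attached by root edges. Let $\Pi$ be the orthogonal projector onto the span of the restrictions of $d$ to these components. So $\Pi_{ij}=d_id_j/\sum_{h\in\mathcal C}d_h^2$ if $i$ and $j$ lie in the same kept component $\mathcal C$, and $\Pi_{ij}=0$ otherwise.

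We claim that $\mathbb E\Pi=R$. Send a unit current from $i$ to the ground. The current in the root edge at $j$ is
$$\sigma d_j^2\bigl[(D(M+\sigma I)D)^{-1}\bigr]_{ji}=(d_j/d_i)R_{ij}.$$
By Kirchhoff's theorem [11, Chap. 4], this is the probability that the tree path from $i$ to the ground ends with that edge. Given the kept components, the root edge of each is chosen with probability proportional to its weight. So the same probability equals $(d_j/d_i)\mathbb E\Pi_{ij}$, which proves the claim.

Let $G$ be the average of $O(\ell^3)$ independent copies of $\Pi$. Then $0\preceq G\preceq I$, and (F4) gives $\|G-R\|\le1/(16\ell)$. Let $F=G^\ell$. A product with $F$ costs $\tilde O(n)$. Since $I-R\preceq M/\sigma$,

$$I-F^2\preceq2\ell(I-G)\preceq 2\ell M/\sigma+\tfrac18I\preceq A/(4\mu)+\tfrac18I. \tag{6}$$

Because $M\succeq A$, at most $N(3\sigma)$ eigenvalues of $R$ exceed $1/4$. So at most $N(3\sigma)$ eigenvalues of $G$ exceed $1/2$, and $\|F\|_F^2\le N(3\sigma)+1=K$. It remains to approximate $F^2$ by $SS^T$.

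*Choosing columns.* Let $f_j$ be the $j$th column of $F$. Multiplying $F$ by $O(\ell)$ Gaussian vectors gives numbers $\varphi_j\in[\|f_j\|^2,2\|f_j\|^2]$. Let $\Lambda$ be a large constant times $\ell^2$. Put each $j$ in a set $J$ independently, with probability $p_j=\min\{1,\Lambda\varphi_j\}$. Let $Y$ have the columns $f_j/\sqrt{p_j}$ for $j\in J$. Then $\mathbb E|J|\le2\Lambda K$, and (F4) with $a=v=1/\Lambda$ gives $\|YY^T-F^2\|\le1/8$. The matrix $Y$ is not formed.

*Sampling entries.* The matrix $D^{-1}GD$ is the transition matrix of the following random walk. From $j$, pick one of the forests uniformly. Stop if the component of $j$ was not kept. Otherwise move to a vertex $i$ of that component with probability proportional to $d_i^2$. A step costs $O(\ell)$.

The matrix for $\ell$ steps is $Q=D^{-1}FD$. Its row sums are at most one, and $d_j^2Q_{ji}=d_i^2Q_{ij}$. Compute the column sums $\beta_j=\sum_iQ_{ij}$, which total at most $n$.

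From each $j\in J$, start $n_j=\lceil\Lambda(1+\beta_j)/p_j\rceil$ walks. The expected total is at most $(2\Lambda+1)n$. With probability at least $1/3$, both this total and $|J|$ are at most three times their means, and we redraw $J$ until they are. For each walk from $j$ that is at $i$ after $\ell$ steps, add
$$t_{ij}=\frac{d_j}{d_in_j\sqrt{p_j}}$$
to $S_{ij}$, unless $t_{ij}>\Lambda^{-1/2}$. We have $n_jQ_{ji}t_{ij}=Y_{ij}$ and
$$v_{ij}\equiv n_jQ_{ji}t_{ij}^2=\frac{Q_{ij}}{n_jp_j}.$$
By the choice of $n_j$, all row and column sums of $(v_{ij})$ are at most $1/\Lambda$.

Condition on $J$. The matrix $Y-\mathbb ES$ is nonzero only at the omitted entries, and there $Y_{ij}=v_{ij}/t_{ij}\le\Lambda^{1/2}v_{ij}$. Its row and column sums, and hence its norm, are at most $\Lambda^{-1/2}$. Result (F4) with $a=2\Lambda^{-1/2}$ and $v=1/\Lambda$ gives $\|S-\mathbb ES\|=O(\ell\Lambda^{-1/2})$. So $\|S-Y\|\le1/16$ if the constant in $\Lambda$ is large enough.

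It follows that $\|S\|\le2$ and $\|SS^T-F^2\|\le3/8$. With (6), this proves the lemma. If $J$ is empty, let $S$ be a zero column. □

Let $\tau$ be at least an inverse power of $n$. By a *$\tau$-model* of a symmetric $s\times s$ matrix we mean a symmetric linear operator that is within $\tau$ of it in norm, is set up in $\tilde O(m+s\tau^{-q})$ operations, and is applied in $\tilde O(s\tau^{-q})$ operations. Applying a model does not involve $A$. Changing $\tau$ by a power of $\ell$ does not change these bounds.

The next lemma is the reason for making $S$ sparse and nonnegative.

**LEMMA 2.** *For $z\le\sigma\le z+\mu$, the matrix $\Phi=\sigma S^T(A+\sigma I)^{-1}S$ has a $\tau$-model.*

*Proof.* First let $X=A_++tA_-$ with $0\le t\le1$, and let $\Phi_t=\sigma S^T(X+\sigma I)^{-1}S$. Then $0\preceq\Phi_t\preceq4I$. Consider
$$\mathcal X=\begin{pmatrix}I+X/\sigma&-S/4\\-S^T/4&I\end{pmatrix}.$$
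Its off-diagonal entries are nonpositive, and $\mathcal X\succeq\frac12I$. So it is a symmetric M-matrix with $\tilde O(m)$ nonzeros. The trailing $s\times s$ block of its inverse is $(I-\Phi_t/16)^{-1}$, which has spectrum in $[1,4/3]$.

Scale $\mathcal X$ to a grounded Laplacian. Edges lighter than a sufficiently small inverse power of $n$ can be discarded with relative error at most $\tau$. Apply (F3) to the last $s$ vertices and the ground, and then apply (F1) to $\hat L$. After the scaling is undone, this gives a symmetric operator within $O(\tau)$ of the trailing block. A Neumann series with $O(\ell)$ terms inverts it. We obtain $\Phi_t$ to within $O(\tau)$, with setup cost $\tilde O(m+s/\tau^2)$ and application cost $\tilde O(s/\tau^2)$. This settles the case $A_-=0$.

In general $\Phi=\Phi_{-1}$, and we extrapolate from the nodes $t_j=j/p$, $j=0,\dots,p$. Let $l_j$ be the Lagrange weights at $-1$. By (A), the eigenvalues $x$ of $(A_++\sigma I)^{-1}A_-$ lie in $[0,(\kappa-1)/(\kappa+1)]$. The interpolation error for $1/(1+tx)$ is
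$$\frac1{1-x}-\sum_j\frac{l_j}{1+t_jx}=\frac1{1-x}\prod_j\frac{x(1+t_j)}{1+t_jx}.$$
Each factor in the product lies between $0$ and $2x/(1+x)\le1-1/\kappa$. Diagonalizing the pencil gives
$$0\preceq\Phi-\sum_jl_j\Phi_{t_j}\preceq e^{-p/\kappa}\Phi.$$
Since $\|\Phi\|\le4$, the error is at most $\tau/2$ for $p=\lceil\kappa\ln(8/\tau)\rceil$. Also
$$\sum_j|l_j|\le\sum_j\frac{(2p)^p}{j!\,(p-j)!}\le(4e)^p.$$
So it suffices to approximate each $\Phi_{t_j}$ to within $\frac12\tau(4e)^{-p}$. This is at least a constant times $\tau^{1+2.5\kappa}$, which gives $q=2+5\kappa$. □

Next we pass from definite shifts to the indefinite one. The margin $\mu/z=\ell^2$ makes this stable.

**LEMMA 3.** *The matrix $H$ has a $\tau$-model.*

*Proof.* Let $H(\zeta)=I-U^T(P-\zeta I)^{-1}U$, so that $H=H(z)$. For $\sigma$ and $\Phi$ as in Lemma 2, the Woodbury formula gives
$$H(-\sigma)=\bigl(I+U^T(A+\sigma I)^{-1}U\bigr)^{-1}=\bigl(I+(4\mu/\sigma)\Phi\bigr)^{-1}.$$
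The matrix being inverted has spectrum in $[1,1+16\ell^2]$. So a polynomial of polylogarithmic degree in a model of $\Phi$ is a model of $H(-\sigma)$, with the error multiplied by $O(\ell^2)$.

Let $-\sigma_1,\dots,-\sigma_p$ be the Chebyshev points of $[-z-\mu,-z]$, and let $l_j$ be their Lagrange weights at $z$. For an eigenvalue $x\ge2\mu$ of $P$,
$$\frac1{x-z}-\sum_j\frac{l_j}{x+\sigma_j}=\frac1{x-z}\prod_j\frac{z+\sigma_j}{x+\sigma_j}.$$
Each factor is at most $(2z+\mu)/(z+3\mu)\le1/2$. Since $\sum_jl_j=1$ and $\|V\|^2\le2$,
$$\Bigl\|H-\sum_jl_jH(-\sigma_j)\Bigr\|\le2^{1-p}.$$
This is at most $\tau/2$ for some $p=O(\ell)$.

The sum $\sum|l_j|$ is the value at $z$ of a polynomial of degree less than $p$ that equals $\pm1$ at the nodes. On the interval, that polynomial is bounded by the Lebesgue constant, which is $O(\log p)$. When the interval is mapped to $[-1,1]$, the point $z$ goes to $1+4/\ell^2$. The extremal property of Chebyshev polynomials gives
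$$\sum_j|l_j|=O(\log p)\,e^{3p/\ell}=\tilde O(1).$$
So the weighted sum of models of the $H(-\sigma_j)$ is a model of $H$. □

Inverting $H^2+\delta^2I$ with a single model would take about $1/\delta$ iterations. Preconditioning each model by a cruder one removes this factor. The recursion has the form used in [4] and [17].

**LEMMA 4.** *A symmetric operator $\Xi\asymp(|H|+\delta I)^{-1}$ can be set up in $\tilde O(m+s\delta^{-q})$ operations and applied in $\tilde O(s\delta^{-q})$ operations.*

*Proof.* Let $\delta_j=32^{-j}$, and let $r$ be the first index with $\delta_r\le\delta$. For $1\le j\le r$, let $H_j$ be a $\delta_j$-model of $H$. Since $\|H\|\le1$, we may take $H_0=0$. Put $B_j=H_j^2+\delta_j^2I$. By (5), $B_j$ is within a factor 3 of $H^2+\delta_j^2I$. Therefore
$$B_{j-1}/(9\cdot32^2)\preceq B_j\preceq9B_{j-1}.$$

We construct symmetric operators $Z_j$ with $\frac12B_j^{-1}\preceq Z_j\preceq\frac32B_j^{-1}$, starting from $Z_0=I$. Given $Z_{j-1}$, the spectrum of $Z_{j-1}B_j$ lies in a known interval whose endpoints have ratio $243\cdot32^2<512^2$. Let $Z_j$ consist of 512 steps of Chebyshev iteration for $B_j$, preconditioned by $Z_{j-1}$. It is a symmetric linear operator, and its relative error is at most $2e^{-2}<1/2$.

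The cost $\omega_j$ of applying $Z_j$ satisfies
$$\omega_j\le512\,\omega_{j-1}+\tilde O(s\,32^{qj}).$$
Since $512\le32^q/2$, it follows that $\omega_j=\tilde O(s\delta_j^{-q})$.

Let $\Xi=\sum_{j=0}^r\delta_jZ_j$. For $|h|\le1$,
$$\sum_{j=0}^r\frac{\delta_j}{h^2+\delta_j^2}\asymp\frac1{|h|+\delta},$$
because the terms decay geometrically on both sides of the index at which $\delta_j$ is closest to $|h|+\delta$. This gives the result. □

We can now describe the preconditioned spectrum. Eigenvalues farther than $\eta z$ from the shift are sent into two fixed intervals, one on each side of zero. Closer ones keep their relative distances from the shift, up to constant factors.

**THEOREM 1.** *Assume* (A) *and* (B). *A positive definite operator $T$ with the following properties can be set up, and then applied to any vector, in $\tilde O(m+s\eta^{-q})$ operations, where $s=\tilde O(K)$.*

(a) *If $|\rho-z|\le\eta z$, then for every $i$ the $i$th smallest eigenvalue $\theta_i$ of $T(A-\rho I)$ satisfies*
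$$\theta_i\asymp\frac{\lambda_i-\rho}{|\lambda_i-\rho|+\eta z}.$$

(b) *$\|T\|=O(1/(\eta z))$. If $Au=\lambda u$ and $|\lambda-z|\le\eta z$, then $u^TT^{-1}u\asymp\eta z\|u\|^2$.*

*The constants in* (a) *and* (b) *are absolute.*

*Proof.* Define $T$ by (3), so that $P_z^{1/2}TP_z^{1/2}=I+V\Xi V^T$. Write $W=W(z)$. From $VH=WV$ and $VV^T=I-W$,
$$I+V(|H|+\delta I)^{-1}V^T=(|W|+\delta I+I-W)(|W|+\delta I)^{-1}.$$
The first factor on the right has spectrum in $[1,4]$ and commutes with the second. By Lemma 4, $I+V\Xi V^T\asymp(|W|+\delta I)^{-1}$.

If $|\rho-z|\le\eta z$, then $\|W(\rho)-W\|\le\eta z/\mu=\delta$ by (2). So (5) gives

$$T^{-1}\asymp P_z^{1/2}\bigl(|W(\rho)|+\delta I\bigr)P_z^{1/2}. \tag{7}$$

Let $w_i$ be the $i$th eigenvalue of $W(\rho)$. Apply (F5), first with (7) and then with (2). The scalar maps involved are increasing, so they preserve the order of the eigenvalues, and
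$$\theta_i\asymp\frac{w_i}{|w_i|+\delta},\qquad w_i\asymp\frac{\lambda_i-\rho}{\lambda_i+\mu}.$$
Hence $\theta_i\asymp(\lambda_i-\rho)/\bigl(|\lambda_i-\rho|+\delta(\lambda_i+\mu)\bigr)$. Since $\delta\mu=\eta z$ and $\rho\le\mu$,
$$\eta z\le\delta(\lambda_i+\mu)\le|\lambda_i-\rho|+2\eta z.$$
This proves (a).

The right side of (7) is at least $\delta\mu I$, which bounds $\|T\|$. If $Au=\lambda u$, then $W(\lambda)$ annihilates $P_z^{1/2}u$. So (7) with $\rho=\lambda$ gives $u^TT^{-1}u\asymp\delta\,u^TP_zu\asymp\delta\mu\|u\|^2$. This proves (b).

Finally, by (2) and (A), the M-matrix $M+\mu I$ preconditions $P_z$ with condition number $O(\kappa)$. A fixed Richardson iteration therefore gives a symmetric approximation to $P_z^{-1}$, with any inverse polynomial error, at cost $\tilde O(m)$. Using it in (3) changes $T$ by less than half of its smallest eigenvalue, so (7) is preserved. Lemmas 1 and 4 account for the remaining cost. □

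The choice (4) makes a product with $T$ cost $\tilde O(m)$. It also gives $\eta\ge\gamma$ and $\eta/\gamma\le1+(s/m)^{1/q}/\gamma$. So the setup and $\tilde O(\eta/\gamma)$ iterations together cost

$$\tilde O\Bigl(m+\frac m\gamma\Bigl(\frac Km\Bigr)^{1/q}\Bigr). \tag{8}$$

For an M-matrix, this is $\tilde O(m+\sqrt{mK}/\gamma)$.

**THEOREM 2.** *Assume* (A) *and* (B), *and let $\gamma$ be given with $|\lambda_i-z|\ge\gamma z$ for all $i$. Then $(A-zI)x=b$ can be solved to relative error $\epsilon$ at the cost* (8).

*Proof.* By Theorem 1(a), the eigenvalues of $T(A-zI)$ have moduli between a constant times $\gamma/\eta$ and a constant. The matrices $T$ and $A-zI$ have polynomially bounded condition numbers. So preconditioned MINRES needs $O((\eta/\gamma)\log(n/\epsilon))$ steps. □

For the eigenvalue problem, the outer loop converges quadratically, as it does for PL. Here the radius of convergence is a fixed fraction of the gap, however many eigenvalues lie below.

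**THEOREM 3.** *Assume* (A) *and* (B). *Let $\lambda$ be an eigenvalue of $A$, possibly multiple, at distance at least $\gamma z$ from the other eigenvalues. There is an absolute constant $c_1>0$ such that the following holds if $|z-\lambda|\le c_1\gamma z$ and $\epsilon\le c_1$. With $e_j=\max\{\epsilon,|\rho_j-\lambda|/(\gamma z)\}$, the IPL iterates satisfy*
$$\frac{|\rho_{j+1}-\lambda|}{\gamma z}=O(e_j^2),\qquad \sin\angle\bigl(x_{j+1},\ker(A-\lambda I)\bigr)=O(e_j).$$
*Both errors are $O(\epsilon)$ after $O(\log\log(1/\epsilon))$ outer steps. If the iteration is stopped there, the total cost is* (8).

*Proof.* Let $a=\gamma/\eta$, and suppose that $e_j\le c_1\le1/2$. Then $\rho_j$ and $\lambda$ are both within $\eta z$ of $z$. By Theorem 1(a), the eigenvalues of $\Omega(\rho_j)$ that correspond to $\lambda$ are $O(ae_j)$. The others have moduli in an interval $[ca,C]$. If $c_1$ is small, the first group has moduli below $ca/2$.

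Since $T$ has a polynomially bounded condition number, the normalized starting vector has a component of size at least $(\epsilon/n)^{O(1)}$ in the invariant subspace of the first group, except with probability $(\epsilon/n)^3$. Apply to it the Chebyshev polynomial in $\Omega(\rho_j)^2$ for the interval $[c^2a^2,C^2]$, of degree $O(a^{-1}\log(n/\epsilon))$. The result lies in the Krylov subspace, and its relative component outside that invariant subspace is at most $a\epsilon$. Therefore step 2 gives
$$\|\Omega(\rho_j)y_j\|=O(ae_j).$$
By Theorem 1(b), $\|\Omega(\lambda)-\Omega(\rho_j)\|\le e_j\gamma z\|T\|=O(ae_j)$. So also $\|\Omega(\lambda)y_j\|=O(ae_j)$.

Write $y_j=y'+y''$, with $y'$ in the null space of $\Omega(\lambda)$ and $y''$ orthogonal to it. The nonzero eigenvalues of $\Omega(\lambda)$ have moduli at least a constant times $a$, so $\|y''\|=O(e_j)$. The vector $u=T^{1/2}y'$ is an eigenvector of $A$ for $\lambda$. For small $c_1$, Theorem 1(b) gives
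$$\|u\|^2\asymp\frac1{\eta z},\qquad \|x_{j+1}-u\|^2=O\Bigl(\frac{e_j^2}{\eta z}\Bigr).$$
This proves the bound on the angle and shows that $\|x_{j+1}\|^2\asymp1/(\eta z)$. Then
$$|\rho_{j+1}-\lambda|=\frac{|y''^T\Omega(\lambda)y_j|}{\|x_{j+1}\|^2}=O(ae_j^2\eta z)=O(e_j^2\gamma z).$$
For small $c_1$ we have $e_{j+1}\le\max\{\epsilon,e_j/2\}\le c_1$, so the argument repeats. The quadratic bound gives the number of outer steps, and each of them takes $\tilde O(\eta/\gamma)$ products with $A$ and $T$. □

## 4. Implementation and examples.

IPL needs a starting shift. If only the index of the eigenvalue is known, a shift can be found by bisection. The Sturm counts, which usually require factorizations of $A-zI$, are taken from a model of $H$.

**THEOREM 4.** *Assume* (A) *and* (B). *Let $k$ and $\gamma$ be given, with $\lambda_k$ at distance at least $\gamma\lambda_k$ from the other distinct eigenvalues. Let $K=1+N(72\kappa\ell^3\lambda_k)$. Then $\lambda_k$ can be computed to relative error $\epsilon$, and an eigenvector to angle $\epsilon$, in*
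$$\tilde O(m+K^2\gamma^{-q}+K^3)$$
*operations, with no initial estimate.*

*Proof.* Let $\vartheta\le1/3$ be a small constant times $\gamma$. For a trial shift $z$, construct $U$ and a $\tau$-model of $H$ with $\tau=\vartheta/(64\ell^2)$. Form the model explicitly by applying it to $s$ unit vectors, and count its negative eigenvalues. This takes $\tilde O(m+s^2\gamma^{-q}+s^3)$ operations.

Suppose that $|\lambda_k-z|\ge\vartheta z$. By (2) and (F5), the $k$th eigenvalue $w_k$ of $W(z)$ has the sign of $\lambda_k-z$, and
$$|w_k|\ge\frac{|\lambda_k-z|}{16(\lambda_k+\mu)}\ge\frac{\vartheta z}{32\mu}=2\tau.$$
The matrices $H$ and $W(z)$ have the same eigenvalues below one. So the count is at least $k$ if $\lambda_k\le(1-\vartheta)z$, and it is less than $k$ if $\lambda_k\ge(1+\vartheta)z$.

Double $z$, starting from $n^{-c_0}/2$, until the count reaches $k$. No trial shift exceeds $3\lambda_k$. Then bisect to obtain $z_-<z_+\le(1+\vartheta)z_-$, with count less than $k$ at $z_-$ and at least $k$ at $z_+$. There are $O(\ell)$ trials in all, and
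$$(1-\vartheta)z_-<\lambda_k<(1+\vartheta)z_+.$$
Theorem 3 now applies with shift $z_+$ and gap $\gamma/2$. By Young's inequality, its cost (8) is $\tilde O(m+K\gamma^{-q})$. □

The following examples evaluate the bounds. They are not numerical experiments.

*Example 1.* Let $A$ be an M-matrix whose eigenvalues lie within constant factors of a power law $j^\alpha\lambda_1$, with $\alpha>0$ fixed. Near $\lambda_k$ we then have $K=\tilde O(k)$. Suppose also that $\gamma$ is of order $1/k$, which is the average relative spacing. Table 1 compares the bounds with the cost of the definite solves in the approaches of section 1.

**TABLE 1.** *Costs for Example 1, omitting logarithmic factors.*

| Task | Definite solves | This paper | Nearly linear for |
|---|---|---|---|
| Solve $(A-zI)x=b$ | $mk$ | $m+\sqrt{mk^3}$ | $k\le m^{1/3}$ |
| $k$th eigenpair from an estimate | $mk$ | $m+\sqrt{mk^3}$ | $k\le m^{1/3}$ |
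| $k$th eigenpair from its index | $mk$ | $m+k^4$ | $k\le m^{1/4}$ |

*Example 2.* The number $K$ can sometimes be bounded without knowing anything about the spectrum. Let $A$ be the Laplacian of any connected graph with edge weights at least one, plus a nonnegative diagonal matrix, and assume (B). For an integer $h\ge1$, a spanning tree splits into at most $1+n/h$ edge-disjoint subtrees with at most $3h$ edges each. If $x$ vanishes at one vertex of each subtree, the Cauchy–Schwarz inequality gives $\|x\|^2\le9h^2x^TAx$. Hence $N(t)=O(1+n\sqrt t)$, and the cost in Theorems 2 and 3 is
$$\tilde O\Bigl(m+\frac{\sqrt m+\sqrt{mn}\,z^{1/4}}{\gamma}\Bigr).$$

*Example 3.* Let a positive definite $A$ be assembled from positive semidefinite element matrices of order at most $n_0$. Suppose that each has the constants as its null space, and that its nonzero eigenvalues are within a ratio $\kappa_0$. This covers Lagrange elements of fixed degree on shape-regular meshes, for scalar diffusion with coefficients that jump between elements (compare [6]).

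An element matrix $(a_{ij})$ has the quadratic form $-\sum_{i<j}a_{ij}(x_i-x_j)^2$. Assign each term to $A_+$ or $A_-$ according to its sign. The sum $\sum_{i<j}|a_{ij}|(x_i-x_j)^2$ is at most $n_0\kappa_0$ times the element's quadratic form, so (A) holds with $\kappa=n_0\kappa_0$. Dirichlet conditions and scaling by a lumped mass matrix preserve (A). Under (B), Theorems 1–4 apply with $q=2+5\kappa$.

## 5. Conclusion.

For symmetric M-matrices with polynomially bounded data, the positive definite preconditioner needed by an interior PL algorithm can be built from the entries of the matrix. At resolution $\eta$ it costs $\tilde O(m+K/\eta^2)$, and it maps all eigenvalues outside that resolution into two fixed intervals. Indefinite systems, and separated interior eigenpairs for which an estimate is known, then cost $\tilde O(m+\sqrt{mK}/\gamma)$. No eigenvector is deflated.

These are asymptotic results in exact arithmetic. The hidden logarithmic factors are large, and rounding errors have not been analyzed.

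Several questions remain. We have no lower bound showing that the factor $\sqrt{K/m}$ is best possible. For finite element matrices, the exponent $q$ grows with $\kappa$, and it would be valuable to keep $q=2$. Finally, a matrix such as that of linear elasticity can have a good M-matrix preconditioner without satisfying (A). Lemma 2 is the only step that does not extend to such matrices.
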